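# Learning Ill-Conditioned Gaussian Mixtures in Polynomial Time with KL Error $n^\epsilon$ per Bit of Dynamic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent sparse subspace clustering scores each point by a Gaussian log-likelihood whose covariance is built from the other points. This cost adapts to the correlations that defeat the $\ell_1$ norm, but it is non-convex. We ask how closely an efficient algorithm can approach the cost of the true cluster covariances when the clusters are Gaussian, numerous and badly conditioned. Consider any mixture of $m$ Gaussians in $\mathbb R^d$ with covariances between $\alpha I$ and $RI$ and means of squared norm at most $R$. Put $b=1+\log(R/\alpha)$, and let $n\ge\max\{m,d,b\}$ be large. For every fixed $\epsilon>0$, we use $n^{O(1)}$ samples and real arithmetic operations to find a larger Gaussian mixture within Kullback–Leibler (KL) divergence $n^\epsilon b$. No separation is assumed, and the exponent depends only on $\epsilon$. A list version tolerates a $1-1/n$ fraction of outliers from an arbitrary distribution. Finally, we show that statistical query algorithms with polynomial resources cannot replace $n^\epsilon$ by $n^{o(1)}$.

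## 1 INTRODUCTION

In subspace clustering, unlabeled points lie near several unknown subspaces and must be grouped accordingly. The usual approach represents each point through the others under an $\ell_1$ penalty (Elhamifar and Vidal, 2013). Its guarantees require that the subspaces not be strongly correlated (Soltanolkotabi et al., 2014).

Xin et al. (2017) argue that strong correlation is typical in this problem. Their data-dependent method (DD-SSC) instead minimizes the Bayesian cost of Tipping (2001),

$$\mathcal L(x;\Sigma)=x^\top\Sigma^{-1}x+\log|\Sigma|,\tag{1}$$

over matrices $\Sigma=X\Gamma X^\top+\alpha I$ formed from the remaining data. They prove invariance properties of this cost, and show that their iterations succeed on certain favorable arrangements of points. This leaves open whether any efficient method can find covariances nearly as good as the true ones. We study that question in the following model.

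**Definition 1** *A Gaussian $N(a,C)$ on $\mathbb R^d$ is* bounded *if $\alpha I\preceq C\preceq RI$ and $\|a\|^2\le R$. The* dynamic range *is $b=1+\log(R/\alpha)$. A distribution $\mu$* contains *$\nu$ with weight $w$ if $\mu=w\nu+(1-w)\mu'$ for some distribution $\mu'$. Algorithms receive independent samples, the numbers $\alpha$ and $R$, and a size parameter $n$ that is at least $d$, $b$ and the number $m$ of clusters.*

A noisy affine subspace is the special case where $C-\alpha I$ has low rank. For $x\sim N(0,C)$, the expected excess of $\mathcal L(x;\Sigma)$ over $\mathcal L(x;C)$ is twice a KL divergence. So the question is one of learning a mixture in KL divergence, or equivalently of learning to compress it, a view of segmentation due to Ma et al. (2007).

Algorithms that learn general mixtures to small total variation error take polynomial time only for fixed $m$ (Moitra and Valiant, 2010; Bakshi et al., 2022; Chen and Kalavasis, 2026). This is unavoidable for statistical query algorithms (Diakonikolas et al., 2017). The covariance estimator of Ivkov and Kothari (2022) and the clustering method of Anderson et al. (2024) also have superpolynomial dependence on the inverse cluster weight.

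Fully polynomial methods cover less. Diakonikolas et al. (2023a) estimate a covariance of weight $w$ with relative Frobenius error $\mathrm{poly}(1/w)$, which does not bound the KL divergence. Gao et al. (2025) approximate the smallest ellipsoid covering most of an arbitrary distribution, with a log-volume error proportional to $d$.

Kothari et al. (2018) estimate the mean of a cluster with bounded covariance to error $w^{-\epsilon}$ in polynomial time; see also Hopkins and Li (2018) and Diakonikolas et al. (2018). Applied to $x$ and $xx^\top$, their method gives KL error $n^\epsilon(R/\alpha)^2$. This is the closest earlier result that we know. It becomes vacuous for data near subspaces, where $R/\alpha$ is huge.

Our contributions are as follows:

- We obtain KL error $n^\epsilon b$ for every mixture of bounded Gaussians, in time polynomial in $m$, $d$ and $b$ together. The dependence on the condition number thus drops from quadratic to logarithmic. The output has more components than the input.
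- We obtain the same error for a single cluster of weight $1/n$ among arbitrarily distributed outliers, by returning a list. This gives exact segmentation when the weights are at least $1/n$ and the covariances are at log-determinant distance at least $n^\epsilon b$.
- We show that for statistical query algorithms the exponent must grow as $\epsilon\to0$.

Section 2 describes the algorithm, and Sections 3 and 4 state the results. All proofs are in the supplement.

## 2 DATA-DEPENDENT COVARIANCE SEARCH

**Model Development:** Rescale so that $\alpha=1$, and suppose for now that $\mu$ contains $N(0,C)$ with weight $1/n$. For a candidate $\Sigma\succ0$, let $u_1,\dots,u_d$ be the eigenvalues of $\Sigma^{-1}C$. The analysis follows two quantities:

$$\mathcal K(\Sigma)=\sum_i(u_i-1-\log u_i),\qquad \mathcal D(\Sigma)=\min_{\Sigma'\succeq\Sigma}\mathcal K(\Sigma')=\sum_{u_i<1}(u_i-1-\log u_i).\tag{2}$$

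The first is the expected excess cost (1). The second is the part of that excess which cannot be removed by enlarging $\Sigma$. Both are invariant under a linear change of coordinates.

To verify the formula for $\mathcal D$, take $\Sigma=I$ and $C$ diagonal. By Hadamard's inequality we may take $\Sigma'^{-1}$ diagonal. The minimizer is then $\max(C,I)$, where the maximum acts on eigenvalues.

The search starts from the pool $\{RI\}$ and performs $\lceil2b\log n\rceil$ rounds of three steps:

1. Prune the pool.
2. For each survivor $\Sigma$, run a randomized refinement from $\Sigma/12$, independently $n^{O(1)}$ times.
3. Clip the eigenvalues of the results to $[1,R]$. These matrices form the new pool.

**Refinement:** Given $\Sigma$ with $C\preceq n^{28}\Sigma$, a successful refinement returns $\Sigma'$ with $\mathcal K(\Sigma')\le\mathcal D(\Sigma)+n^\epsilon$. Known estimators do not suffice for this. From an operator norm bound $B$ they produce Frobenius error $n^\epsilon B$, which exceeds $B$, so repeating them need not make progress.

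However, the error can be large in only a few directions. Our main new tool, Lemma 2, finds a small subspace that nearly contains all of them. Shrinking the data along it lowers $B$ by a power of $n$. A constant number of repetitions therefore suffices, and so we can afford to guess the inliers that they use.

**Outlier Removal:** Most guesses involve outliers, so the pool must be reduced between rounds. We use (1) for this. Given the set $\mathcal A$ of matrices kept so far, initially empty, put

$$f(y)=\min\Big\{2n^3,\ \min_{\Sigma\in\mathcal A}\mathcal L(y;\Sigma)\Big\}.\tag{3}$$

Draw $n^{20}$ fresh samples. While some candidate has $\mathcal L(y;\Sigma)\le f(y)-1$ on at least an $n^{-5}$ fraction of them, add it to $\mathcal A$. Since $f\ge0$, at most $2n^8$ candidates survive.

Alternately growing and pruning a list is a familiar scheme, used for regression mixtures by Cao et al. (2026). Here pruning may discard every good candidate. We show that some survivor is still good enough to be refined.

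**Affine Subspaces:** If the cluster has an unknown mean, we run the search on differences $(y-y')/\sqrt2$ of independent samples. We then whiten by each resulting candidate and estimate the mean.

## 3 ANALYSIS OF THE SEARCH

We count real arithmetic operations, and assume the usual polynomial-time routines for spectral decompositions and convex programs. We do not analyze bit complexity.

**Approaching the true cost:** The basic guarantee concerns one cluster and assumes nothing about the rest of the distribution.

**Theorem 1** *For every $\epsilon>0$ there are a constant $A$ and an algorithm with the following property when $n\ge A$. The algorithm uses at most $n^A$ operations and samples from $\mu$, and outputs a list of Gaussians. For each bounded Gaussian $\nu$ that $\mu$ contains with weight $1/n$, with probability at least $1-n^{-2}$ some member $q$ of the list satisfies*

$$\mathrm{KL}(\nu\,\|\,q)\le n^\epsilon b.$$

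For a mixture, no lower bound on the weights is needed.

**Theorem 2** *For every $\epsilon>0$ there are a constant $A$ and an algorithm with the following property when $n\ge A$. Let $\mathcal P$ be any mixture of at most $n$ bounded Gaussians. Using at most $n^A$ operations and samples, the algorithm outputs a mixture $\hat{\mathcal P}$ of at most $n^A$ Gaussians such that, with probability at least $1-1/n$,*

$$\mathrm{KL}(\mathcal P\,\|\,\hat{\mathcal P})\le n^\epsilon b.$$

For example, suppose that $m$ and $R/\alpha$ are polynomial in $d$. A point can then take order $d\log d$ bits to encode at the noise level. The learned model wastes at most $d^\epsilon$ of them, for any fixed $\epsilon$.

**Segmentation and invariance:** Define the log-determinant distance

$$\mathcal S(C,C')=\log\Big|\frac{C+C'}2\Big|-\frac12\log|C|-\frac12\log|C'|.$$

**Corollary 1** *Fix $\epsilon>0$ and let $n$ be large. Suppose that $\mu$ contains bounded Gaussians $N(a_i,C_i)$, $i\le m$, each with weight $1/n$, and that $\mathcal S(C_i,C_j)\ge n^\epsilon b$ for $i\ne j$. Let $n$ further points be drawn independently, each from one of these Gaussians. Using $n^{O(1)}$ operations and samples from $\mu$, one can group these points exactly with probability at least $1-2/n$.*

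The distance $\mathcal S$ is unaffected by translating the clusters or by applying an invertible feature transformation. These two confounds, which motivated DD-SSC, enter only through the logarithm $b$.

Suppose that $C_i=P_i+\alpha I$, where the $P_i$ project onto subspaces of equal dimension. In terms of the principal angles $\theta_l$ between two of them,

$$\mathcal S(C_i,C_j)=\sum_l\log\Big(1+\frac{\sin^2\theta_l}{4\alpha(1+\alpha)}\Big).$$

For $\alpha\le1$, it is thus enough that $9n^\epsilon b$ of the angles have $\sin^2\theta_l\ge\alpha$. All the others may be zero.

## 4 LIMITS OF EFFICIENT ALGORITHMS

A statistical query (SQ) algorithm sees a distribution only through expectations of functions with values in $[-1,1]$. Each expectation is reported up to an additive tolerance.

**Theorem 3** *Fix $\epsilon\in(0,1/20]$ and take $d=R=n$ and $\alpha=1/n$. Consider an SQ algorithm that makes at most $2^{n^{1/4}}$ queries of tolerance $n^{-1/(100\epsilon)}$ and outputs any distribution $\hat{\mathcal P}$. There are a mixture $\mathcal P$ of at most $n$ bounded Gaussians, and valid answers, for which $\mathrm{KL}(\mathcal P\|\hat{\mathcal P})>n^\epsilon b$ with probability $1-o(1)$.*

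The construction follows Diakonikolas et al. (2017, 2023b), and we add the calculation of the KL loss. Our algorithm uses individual samples and is not itself an SQ algorithm. Theorem 3 is therefore evidence, in a restricted model, that polynomial time cannot achieve error $n^{o(1)}b$.

## 5 CONCLUSION

For bounded Gaussian clusters, the log-determinant cost behind DD-SSC can be brought within $n^\epsilon b$ of its true value in polynomial time, however many clusters there are and however they are correlated. The result concerns the cost, and does not analyze the DD-SSC iterations. Our exponents are large and we report no experiments. Finding a practical algorithm with a comparable guarantee remains open.

## SUPPLEMENT

### A CONVENTIONS AND KNOWN TOOLS

Except in Section F, $\alpha=1$. Implicit constants may depend on the fixed parameters $\epsilon,\eta,p$, and $n$ is large in terms of them. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_p$ for the Schatten norm. When $\mu=w\nu+(1-w)\mu'$, the samples that come from $\nu$ are called inliers.

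A *trial* is a procedure that uses $n^{O(1)}$ operations and fresh samples, and succeeds with probability at least $n^{-O(1)}$. It need not recognize success. A constant number of trials in sequence form a trial. In particular, a trial may guess an element of a set of polynomial size, or guess that a constant number of samples are inliers.

We use Gaussian hypercontractivity (Janson, 1997). For polynomials of bounded degree in Gaussian variables, any two fixed $L^r$ norms with $1\le r<\infty$ are equivalent up to constants. For quadratics $Z$, moreover, $\Pr(|Z|>s\,\mathbb E|Z|)\le O(e^{-\Omega(s)})$.

**Fact 1** (Kothari and Steinhardt, 2017, Section 5; Kothari et al., 2018) *Fix $t$. Suppose that $z_1,\dots,z_N\in\mathbb R^D$ include a subset $J$ of size at least $wN$, with mean $\bar z$, for which*

$$\|v\|^{2t}-\frac1{|J|}\sum_{j\in J}\langle v,z_j-\bar z\rangle^{2t}$$

*is a sum of squares of polynomials in $v$. Then one can compute in polynomial time a list of vectors, one of which is within $O(w^{-1/t})$ of $\bar z$.*

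The following consequence is standard. For the certificate used in its proof, see also Bakshi and Kothari (2020).

**Lemma 1** *Fix $\eta>0$. Suppose that $\mu$ contains $N(a,U)$ with weight $1/n$, and that a bound $\|U\|\le B$ is known. There is a trial returning $\hat a$ with $\|\hat a-a\|\le n^\eta\sqrt B$. If $a=0$, there is a trial returning $0\preceq\hat U\preceq BI$ with $\|\hat U-U\|_F\le n^\eta B$.*

*Proof.* Scale to $B=1$. We apply Fact 1 to a constant multiple of $z=y$ or $z=yy^\top$. For this we certify $\mathbb E\langle v,z-\mathbb Ez\rangle^{2t}\le O(\|v\|^{2t})$ by sums of squares.

For $z=y$ the moment is $(2t-1)!!\,(v^\top Uv)^t$, and the certificate is immediate.

For $z=yy^\top$, let $v$ be a symmetric matrix and put $S=U^{1/2}vU^{1/2}$. By Wick's formula, the moment is a sum of $O(1)$ products $\prod_i\operatorname{tr}S^{k_i}$ with $k_i\ge2$ and $\sum_i k_i=2t$. Cutting at most one trace writes each product as an inner product of two factors of degree $t$. Each factor is a product of such traces and at most one positive power of $S$. Repeated use of Cauchy–Schwarz, which has a sum-of-squares proof, bounds its squared norm by $\|S\|_F^{2t}$ and then by $\|v\|_F^{2t}$.

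With $n^{O(1)}$ samples and constant probability, at least a $1/(2n)$ fraction are inliers, and their central moment tensor has Frobenius error at most one. This error adds at most $\|v\|^{2t}$ to the certificate. Take $t>2/\eta$ and guess an element of the list. Finally, clipping the eigenvalues of $\hat U$ to $[0,B]$ does not increase its error. ∎

### B LOCATING THE LARGE DIRECTIONS

**Lemma 2** *Fix $p\ge2$ and $\eta>0$, and put $\delta=n^{-\eta}$. Suppose that $\mu$ contains $\nu=N(0,U)$ with weight $1/n$, that $\|U\|_p\le1$, and that a symmetric $\hat U$ with $\|U-\hat U\|_F\le1$ is known. There is a trial returning an orthogonal projector $P$ with*

$$\operatorname{rank}P\le\delta^{-81p^2},\qquad\|(I-P)U(I-P)\|\le2\delta.$$

We first find a small space of tensors that nearly contains the tensor powers of the large directions. We then extract those directions by contracting one tensor factor at a time. Projections of Hermite tensors appear in Liu and Li (2022), and conditioning on successive factors appears in de Finetti arguments (Brandão and Harrow, 2013). Here we run two such contractions, one inside the other, to capture every large direction.

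*Proof.* Fix a constant $T$ with $\delta^T\le1/(8n)$. Let $\Pi$ be the projector onto the symmetric tensors in $(\mathbb R^d)^{\otimes T}$.

**Step 1: a moment matrix.** Define symmetric tensors $H_j(y;\hat U)$ by

$$e^{\langle v,y\rangle-v^\top\hat Uv/2}=\sum_j\frac1{j!}\langle H_j(y;\hat U),v^{\otimes j}\rangle.$$

Put $\phi(y)=H_T(y;\hat U)$ and $M_\nu=\mathbb E_\nu\,\phi\phi^\top$. Regard $\Delta=U-\hat U$ as a vector in $(\mathbb R^d)^{\otimes2}$. The generating function gives

$$\phi(y)=\sum_k c_k\,\Pi\big(H_{T-2k}(y;U)\otimes\Delta^{\otimes k}\big),\qquad c_k=\frac{T!}{(T-2k)!\,k!\,2^k}.$$

Under $\nu$, the tensors $H_j(y;U)$ of different degrees are uncorrelated. Their second moment is $j!\,U^{\otimes j}$ on symmetric tensors. Hence

$$M_\nu=\sum_kc_k^2\,(T-2k)!\ \Pi\big(U^{\otimes(T-2k)}\otimes(\Delta\Delta^\top)^{\otimes k}\big)\Pi.$$

It follows that $\|M_\nu\|_p=O(1)$ and $M_\nu\succeq\Pi U^{\otimes T}\Pi$. We now compute a matrix $M$ with

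$$\|M\|_p=O(1),\qquad M\succeq\frac1{8n}\Pi U^{\otimes T}\Pi.\tag{4}$$

Draw $N=n^{O(1)}$ samples $y_j$. Let $J$ index the inliers, and let $\hat{\mathbb E}$ denote the average over $J$. Expanding in an orthonormal Hermite basis shows that

$$|\hat{\mathbb E}g-\mathbb E_\nu g|\le\xi\,(\mathbb E_\nu g^2)^{1/2}$$

for all polynomials $g$ of degree at most $4T$, where $\xi^2$ has conditional expectation at most $(d+1)^{4T}/|J|$. So with constant probability $|J|\ge N/(2n)$ and $\xi\le1/n$. By hypercontractivity, every polynomial $q$ of degree at most $T$ then satisfies

$$\tfrac12\mathbb E_\nu q^2\le\hat{\mathbb E}q^2\le2\mathbb E_\nu q^2,\qquad\hat{\mathbb E}q^4=O\big((\mathbb E_\nu q^2)^2\big).\tag{5}$$

For $\gamma\in[0,1]^N$ put $M_\gamma=\frac1N\sum_j\gamma_j\phi(y_j)\phi(y_j)^\top$. For a small constant $\kappa>0$, maximize the concave function

$$\frac1N\sum_j\gamma_j-\kappa\|M_\gamma\|_p$$

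to additive accuracy $\kappa/n$, and let $M=M_\gamma$. Comparison with $\gamma=0$ gives $\|M\|_p\le2/\kappa$.

Put $\theta=\hat{\mathbb E}(1-\gamma_j)$. Raising all inlier weights to one would gain $\theta|J|/N$. By (5), it would cost at most $2\kappa\|M_\nu\|_p|J|/N$. Hence $\theta=O(\kappa)$. For $\kappa$ small enough, (5) now gives

$$\hat{\mathbb E}[\gamma_jq^2]\ge\hat{\mathbb E}q^2-(\theta\,\hat{\mathbb E}q^4)^{1/2}\ge\tfrac14\mathbb E_\nu q^2.$$

Applying this to linear functions of $\phi$ shows that $M\succeq M_\nu/(8n)$. This proves (4).

**Step 2: small tensor spaces.** For $0<s\le\delta$, let $V_s$ be the spectral projector of $U$ for eigenvalues at least $s$. Let $W_s$ be the spectral projector of $M$ for eigenvalues at least $s^{6T}$. The algorithm knows $W_s$, and (4) gives

$$\operatorname{tr}W_s=O(s^{-6pT}).\tag{6}$$

We claim that

$$\|e_j\|\le1\ \text{ and }\ \|V_se_j\|\ge s\ \text{ for all }j\quad\Longrightarrow\quad\|W_s(e_1\otimes\cdots\otimes e_T)\|^2\ge s^{4T}.\tag{7}$$

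The squared norm of $\Pi(V_se_1\otimes\cdots\otimes V_se_T)$ is the permanent of a Gram matrix divided by $T!$. The permanent of a positive semidefinite matrix is at least the product of its diagonal entries (Marcus, 1963). So the unit vector $\omega$ in the direction of this tensor satisfies

$$\langle\omega,e_1\otimes\cdots\otimes e_T\rangle\ge s^T/\sqrt{T!}.$$

By (4) and the choice of $T$, we have $M\succeq s^{2T}\omega\omega^\top$. For $\omega'=(I-W_s)\omega$ this gives

$$s^{2T}\|\omega'\|^4\le\omega'^\top M\omega'\le s^{6T}\|\omega'\|^2,$$

so $\|\omega'\|\le s^{2T}$. Therefore $\|W_s(e_1\otimes\cdots\otimes e_T)\|\ge s^T/\sqrt{T!}-s^{2T}\ge s^{2T}$, which proves (7).

We also need an identity. For any vectors $e_1,\dots,e_T$, put

$$\tau_j=\operatorname{tr}\big[W_s\,(e_1e_1^\top\otimes\cdots\otimes e_je_j^\top\otimes I^{\otimes(T-j)})\big].$$

Then $\tau_0=\operatorname{tr}W_s$ and $\tau_T=\|W_s(e_1\otimes\cdots\otimes e_T)\|^2$. As a function of $e_j$, the number $\tau_j$ is a positive semidefinite quadratic form with trace $\tau_{j-1}$. Hence

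$$\tau_j=\tau_{j-1}\,e_j^\top\rho_je_j,\tag{8}$$

where $\rho_j\succeq0$ has trace one and is computable from $e_1,\dots,e_{j-1}$. If $\tau_{j-1}=0$, take $\rho_j=I/d$.

**Step 3: finding one missed direction.** Call a projector $P$ *complete* if $\|(I-P)v\|^2\le\delta$ for every unit vector $v$ in the range of $V_\delta$. Since $U\preceq V_\delta+\delta I$, a complete $P$ satisfies the norm bound in the lemma.

Put $\delta_1=\delta^{6p+6}$. We give a trial that, from any incomplete $P$, finds a unit vector $e$ with

$$Pe=0,\qquad\|V_{\delta_1}e\|\ge\delta_1.\tag{9}$$

Let $Q=I-P$, and let $v$ witness incompleteness. Then $QUQ\succeq\delta(Qv)(Qv)^\top$ and $\|V_\delta Qv\|\ge\langle v,Qv\rangle>\delta$.

Guess $T$ fresh inliers $x_j$, and apply (8) with $s=\delta$ and $e_j=Qx_j$. By independence and (7),

$$\mathbb E\tau_T=\langle W_\delta,(QUQ)^{\otimes T}\rangle\ge\delta^T\|W_\delta(Qv)^{\otimes T}\|^2\ge\delta^{5T}.$$

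Hypercontractivity and the Paley–Zygmund inequality give $\tau_T\ge\delta^{5T}/2$ with some constant probability $c>0$.

The matrix $\rho_j$ is independent of $x_j$. By Markov's inequality, outside an event of probability $c/2$ we have $e_j^\top\rho_je_j\le(2T/c)\langle Q\rho_jQ,U\rangle$ for all $j$. Combining this with (6) and (8), with probability at least $c/2$ some $j$ satisfies

$$\langle Q\rho_jQ,U\rangle\ge\Omega(\delta^{6p+5})\ge2\delta_1.$$

The matrix $Q\rho_jQ$ has trace at most one. So any orthonormal eigenbasis of it includes a vector $e$ with positive eigenvalue and $e^\top Ue\ge2\delta_1$. Guess $j$ and $e$. Then $Pe=0$, and $U\preceq V_{\delta_1}+\delta_1I$ gives $\|V_{\delta_1}e\|^2\ge\delta_1$. This implies (9).

**Step 4: finding all of them.** Start a new contraction (8), now with $s=\delta_1$. At stage $j$, let $P_j$ be the spectral projector of $\rho_j$ for eigenvalues at least $\delta_1^{6p+5}$. Its rank is at most $\delta_1^{-6p-5}\le\delta^{-81p^2}$.

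If $P_j$ is incomplete, obtain $e_j$ from Step 3. Since $P_je_j=0$, we get $\tau_j\le\delta_1^{6p+5}\tau_{j-1}$.

Suppose that these calls to Step 3 succeed and that $P_1,\dots,P_T$ are all incomplete. Then (6), (7) and (9) give

$$\delta_1^{4T}\le\tau_T\le O(\delta_1^{5T}),$$

which is false for large $n$. So some $P_j$ is complete. Guess the first such $j$ and return $P_j$. ∎

### C REFINEMENT

**Lemma 3** *Fix $\epsilon>0$. Suppose that $\mu$ contains $N(0,C)$ with weight $1/n$, where $C\succ0$. Given $\Sigma$ with $C\preceq n^{28}\Sigma$, there is a trial returning $\Sigma'$ with $\mathcal K(\Sigma')\le\mathcal D(\Sigma)+n^\epsilon$.*

*Proof.* Fix $p\ge\max\{2,6/\epsilon\}$, and set

$$\lambda=n^{1/p},\qquad\delta=n^{-1/(81p^3)},\qquad E=\delta^{-1/4}.$$

The rank bound in Lemma 2 is then $\lambda$, and $E^2=o(\lambda)$.

We enlarge the candidate repeatedly. Each time, we change coordinates so that the current candidate is $I$, and write $U$ for the inlier covariance in these coordinates.

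**The cost of an enlargement.** Let $F$ be the spectral projector of $U$ for eigenvalues below $1+2\lambda$. For every projector $P$ we claim that

$$\mathcal D(I+\lambda P)\le\mathcal D(I)+2\lambda\operatorname{tr}(PF).\tag{10}$$

The matrix $S_0=\max(U,I)$ attains $\mathcal D(I)$ and satisfies $S_0\succeq I+2\lambda(I-F)$. Also $P\preceq2(I-F)+2FPF$. Hence $I+\lambda P\preceq S_0+2\lambda FPF$. Adding $2\lambda FPF$ to $S_0\succeq I$ does not increase $\operatorname{tr}(S_0^{-1}U)$, and it increases $\log|S_0|$ by at most $2\lambda\operatorname{tr}(PF)$. This proves (10).

**Lowering the operator norm.** We maintain a bound $\|U\|\le B$, starting from $B=n^{28}$. While $B\ge6\lambda^2$, make the following two enlargements.

First use Lemma 1 to find $0\preceq\hat U\preceq BI$ with $\|\hat U-U\|_F\le EB$. Let $P_1$ be the spectral projector of $\hat U$ for eigenvalues at least $B/\lambda$, and enlarge the candidate to $I+\lambda P_1$.

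If $(\hat u_i,\hat v_i)$ and $(u_j,v_j)$ are the eigenpairs of $\hat U$ and $U$, then

$$\|\hat U-U\|_F^2=\sum_{i,j}(\hat u_i-u_j)^2\langle\hat v_i,v_j\rangle^2.\tag{11}$$

The eigenvalues selected by $P_1$ and by $F$ differ by at least $B/(2\lambda)$. So $\operatorname{tr}(P_1F)\le4\lambda^2E^2$, and by (10) the quantity $\mathcal D$ grows by at most $8\lambda^3E^2$.

In the new coordinates, $\|\hat U\|\le B/\lambda$ and still $\|\hat U-U\|_F\le EB$. Since $d^{1/p}\le\lambda$, we have $\|U\|_p\le2EB$. Apply Lemma 2 to the data divided by $\sqrt{2EB}$. It gives a projector $P_2$ of rank at most $\lambda$ with

$$U\preceq2(I-P_2)U(I-P_2)+2P_2UP_2\preceq8\delta EB\,I+4EB\,P_2\preceq\sqrt\delta\,B\,(I+\lambda P_2).$$

Enlarge the candidate to $I+\lambda P_2$, and replace $B$ by $\sqrt\delta\,B$. By (10), $\mathcal D$ grows by at most $2\lambda^2$.

The loop ends after $O(1)$ iterations, so it is a trial. In total it increases $\mathcal D$ by $O(\lambda^4)$.

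**The final estimate.** Now $B<6\lambda^2$. Lemma 1 gives $\hat U\succeq0$ with $\|\hat U-U\|_F\le6\lambda^2E$. Return $\max(\hat U,I)$, expressed in the original coordinates.

For $\sigma\ge1$, the derivative of $u/\sigma+\log\sigma$ in $\sigma$ has magnitude at most $|\sigma-u|$. Consequently

$$\frac u{\max(\hat u,1)}+\log\max(\hat u,1)\le\frac u{\max(u,1)}+\log\max(u,1)+\tfrac12(\hat u-u)^2.$$

Sum this with the doubly stochastic weights $\langle\hat v_i,v_j\rangle^2$ and use (11). We obtain

$$\mathcal K(\max(\hat U,I))\le\mathcal D(I)+18\lambda^4E^2.$$

The total loss is at most $\lambda^6\le n^\epsilon$. ∎

### D PRUNING

**Lemma 4** *Suppose that $\mu$ contains a bounded $\nu=N(0,C)$ with weight $1/n$. Let a pool of $n^{O(1)}$ matrices between $I$ and $RI$ include some $\Sigma_*$ with $\mathcal K(\Sigma_*)\le K\le n^3$. With probability at least $1-e^{-n}$, some survivor $\Sigma$ of the pruning rule satisfies*

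$$C\preceq n^{28}(\Sigma/12),\qquad\mathcal D(\Sigma/12)\le(1-1/b)K+50\log n.$$

*Proof.* There are $e^{O(n^8\log n)}$ possible sets of survivors. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-n}$ the final function (3) satisfies

$$\mu\{y:\mathcal L(y;\Sigma_*)\le f(y)-1\}\le2n^{-5}.$$

The same set then has $\nu$-measure at most $2n^{-4}$.

For $y\sim\nu$, put $Z_\Sigma=\mathcal L(y;\Sigma)-\mathcal L(y;C)$. We have $\mathbb EZ_\Sigma=\mathcal K(\Sigma)$ and $\mathbb Ee^{-Z_\Sigma/2}=1$. The second identity bounds the mean of the negative part of $Z_\Sigma$ by $2$. So the positive part of $Z_{\Sigma_*}$ has mean at most $K+2$, and Markov's inequality gives

$$\Pr(Z_{\Sigma_*}\le K+3)\ge\frac1{K+3}.$$

Also $\mathcal L(y;C)\le2n^2$ except with probability $e^{-n}$. When both of these bounds hold, $\mathcal L(y;\Sigma_*)+1\le2n^3$. Hence, with probability at least $1/(2n^3)$, some survivor has

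$$\mathcal L(y;\Sigma)\le2n^3\quad\text{and}\quad Z_\Sigma\le K+4.\tag{12}$$

There are at most $2n^8$ survivors, so a single one satisfies (12) with probability at least $n^{-12}$.

Let $u_i$ be the eigenvalues of $\Sigma^{-1}C$ for this survivor. With independent standard normal variables $\zeta_i$,

$$y^\top\Sigma^{-1}y=\sum_iu_i\zeta_i^2,\qquad Z_\Sigma=\sum_i\big[(u_i-1)\zeta_i^2-\log u_i\big].$$

Since $\Pr(\zeta_i^2\le s)\le\sqrt s$, the first part of (12) gives $\max_iu_i\le2n^{27}$. This proves the first claim.

The second part of (12) gives

$$\prod_i\Big(\frac{4u_i}{(1+u_i)^2}\Big)^{1/4}=\mathbb Ee^{-Z_\Sigma/4}\ge n^{-12}e^{-(K+4)/4}.$$

Put $\ell_i=\max\{0,\log(1/(4u_i))\}$. It follows that $\sum_i\ell_i\le K+50\log n$. Moreover $\ell_i\le b$, because $u_i\ge1/R$. By (2) and $12>4e$,

$$\mathcal D(\Sigma/12)\le\sum_i\max\{0,\ell_i-1\}\le(1-1/b)\sum_i\ell_i.$$

This proves the second claim. ∎

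### E PROOFS OF THEOREMS 1 AND 2 AND COROLLARY 1

*Proof of Theorem 1.* We may assume $\epsilon\le1$. Put $\epsilon_0=\epsilon/5$.

First suppose that the mean is zero, and run the search with parameter $\epsilon_0$. Repeat each refinement often enough that, when Lemma 3 applies, some run succeeds with probability at least $1-e^{-n}$. The pool size is bounded by the same polynomial in every round.

Clipping does not increase $\mathcal K$. Indeed, in the eigenbasis of a candidate, its eigenvalue $\sigma_i$ contributes $C_{ii}/\sigma_i+\log\sigma_i$. This function decreases up to $C_{ii}\in[1,R]$ and increases afterwards.

By Lemmas 3 and 4, after $r$ rounds the pool contains a matrix with $\mathcal K\le K_r$, where

$$K_0=db,\qquad K_{r+1}=(1-1/b)K_r+2n^{\epsilon_0}b^{0}.$$

Here the additive term $2n^{\epsilon_0}$ absorbs the losses $n^{\epsilon_0}$ and $50\log n$ of the two lemmas. Thus $K_r\le n^2e^{-r/b}+2n^{\epsilon_0}b\le n^3$, as Lemma 4 requires. After the last round, $K_r\le3n^{\epsilon_0}b$. Each round fails with probability at most $2e^{-n}$.

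For a general $\nu=N(a,C)$, the law of $(y-y')/\sqrt2$ contains $N(0,C)$ with weight $n^{-2}$. Run the search on it with size parameter $n^2$. The final pool contains some $\Sigma$ with $\mathcal K(\Sigma)\le K:=3n^{2\epsilon_0}b$.

Since $u-1-\log u\ge u/2-1$, we have $C\preceq(2K+2)\Sigma$. For every matrix in the pool, whiten the original data and repeat the mean trial of Lemma 1 polynomially many times. With probability at least $1-e^{-n}$, the good $\Sigma$ is paired with some $\hat a$ satisfying

$$\|\Sigma^{-1/2}(\hat a-a)\|^2\le n^{2\epsilon_0}(2K+2).$$

Then $2\,\mathrm{KL}(\nu\|N(\hat a,\Sigma))\le K+n^{2\epsilon_0}(2K+2)\le n^\epsilon b$. ∎

*Proof of Theorem 2.* Write $\mathcal P=\sum_iw_i\nu_i$. Apply Theorem 1 with size parameter $n^4$ and exponent $\epsilon/5$. With probability at least $1-1/n$, it succeeds for every component with $w_i\ge n^{-4}$.

Add $N(0,RI)$ to the list, and let $\hat{\mathcal P}$ be the uniform mixture of its members. Every bounded Gaussian is within KL divergence $db\le n^2$ of $N(0,RI)$. The components with $w_i<n^{-4}$ have total weight at most $n^{-3}$. By convexity,

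$$\mathrm{KL}(\mathcal P\|\hat{\mathcal P})\le\sum_iw_i\,\mathrm{KL}(\nu_i\|\hat{\mathcal P})\le O(\log n)+n^{4\epsilon/5}b+n^{-1}\le n^\epsilon b.\qquad∎$$

*Proof of Corollary 1.* Apply Theorem 1 with $\epsilon/2$, and put $K=n^{\epsilon/2}b$. With probability at least $1-1/n$ it succeeds for every cluster. Assign to each new point $x$ the covariance $\Sigma_x$ of the list member with the largest density at $x$.

Let $x\sim\nu_i=N(a_i,C_i)$, and let $q_*$ be a member with $\mathrm{KL}(\nu_i\|q_*)\le K$. The quadratic $\log(\nu_i/q_*)$ has $L^1(\nu_i)$ norm at most $K+2$. It is therefore at most $t:=K\log^2n$, except with probability $n^{-\omega(1)}$.

For any Gaussian $q$ with covariance $\Sigma$,

$$\Pr\big(q(x)\ge e^{-t}\nu_i(x)\big)\le e^{t/2}\int\sqrt{q\nu_i}\le e^{(t-\mathcal S(\Sigma,C_i))/2}.$$

A union bound over the list and the $n$ points gives $\mathcal S(\Sigma_x,C_i)\le2t$ for all of them, except with probability $n^{-\omega(1)}$.

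Now $\sqrt{\mathcal S}$ is a metric on positive definite matrices (Sra, 2016), and $n^\epsilon b>32t$. Hence two points $x,x'$ share a cluster exactly when $\mathcal S(\Sigma_x,\Sigma_{x'})\le8t$. ∎

### F PROOF OF THEOREM 3

**The mixtures.** Put $k=\lceil n^{2\epsilon}\rceil\le n^{1/8}$ and $t=\lfloor1/(3\epsilon)\rfloor\ge1/(4\epsilon)$. Apply Carathéodory's theorem to a product Gauss–Hermite rule. This gives a random vector $\xi\in\mathbb R^k$ that matches the moments of $N(0,I_k)$ through degree $t$. It takes at most $(k+1)^t\le n$ values, all with $\|\xi\|^2=O(k)$.

For a uniformly random $n\times k$ matrix $V$ with orthonormal columns, define

$$\mathcal P_V=\mathbb E_\xi\,N\big(\sqrt{1-\alpha}\,V\xi,\ I-(1-\alpha)VV^\top\big).$$

Its components are bounded. Let $r_V$ be its density relative to $N(0,I)$.

**The queries reveal nothing.** Let $h_j$ be the normalized Hermite tensors. Then

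$$r_V(x)=\sum_j\langle A_j,h_j(V^\top x)\rangle,\qquad A_j=(1-\alpha)^{j/2}\,\mathbb Eh_j(\xi),$$

and $A_j=0$ for $1\le j\le t$. Mehler's formula states that

$$\sum_j\rho^j\|h_j(\xi)\|^2=(1-\rho^2)^{-k/2}e^{\rho\|\xi\|^2/(1+\rho)}.$$

Taking $\rho=1/k$ gives $\|A_j\|^2=O(k^j)$. Taking $\rho=1-\alpha$ gives $\|r_V\|^2\le e^{n^{1/4}}$ in $L^2(N(0,I))$.

For independent $V,V'$, a net argument and the spherical cap bound give $\|V^\top V'\|\le n^{-1/4}$, except with probability $e^{-\Omega(\sqrt n)}$. On that event,

$$|\langle r_V-1,r_{V'}-1\rangle|\le\sum_{j>t}\|A_j\|^2n^{-j/4}\le n^{-t/8}.$$

Let $\tau=n^{-1/(100\epsilon)}$, so that $\tau^2\ge2n^{-t/8}$. Fix a query $g$. Let $\pi$ be the probability of the event $G=\{V:\langle g,r_V-1\rangle>\tau\}$. By Cauchy–Schwarz,

$$\pi^2\tau^2\le\big\|\mathbb E_V[\mathbf 1_G(r_V-1)]\big\|^2\le\pi^2n^{-t/8}+e^{n^{1/4}-\Omega(\sqrt n)}.$$

Hence $\pi\le e^{-\Omega(\sqrt n)}$, and the same holds for $-g$.

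Answer each query by its expectation under $N(0,I)$ whenever that answer is valid. By a union bound, with probability $1-o(1)$ the output agrees with the output $\hat{\mathcal P}$ obtained from $N(0,I)$ itself. The latter is independent of $V$.

**The resulting loss.** Let $E_V$ be the set of $x$ such that $\|x\|^2\ge n/2$ and $V^\top x$ is within $2\sqrt{k/n}$ of a value of $\sqrt{1-\alpha}\,\xi$. Then $\mathcal P_V(E_V)\ge1/2$.

For fixed $x$ with $\|x\|^2\ge n/2$, the vector $V^\top x$ has density at most $(n/(2\pi\|x\|^2))^{k/2}\le1$, where $\pi$ now denotes the usual constant. Each of the at most $n$ balls defining $E_V$ has volume at most $n^{-k/3}$. So the mean of $\hat{\mathcal P}(E_V)$ over $V$ is at most $n^{1-k/3}$, and $\hat{\mathcal P}(E_V)\le n^{-k/4}$ with probability $1-o(1)$.

In that case the data processing inequality gives

$$\mathrm{KL}(\mathcal P_V\|\hat{\mathcal P})\ge\frac k8\log n-\log2>n^\epsilon(1+2\log n)=n^\epsilon b.$$

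Averaging over $V$ yields one mixture on which the algorithm fails with probability $1-o(1)$. ∎
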